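# A SHORT PROOF OF AN EIGENVALUE CLUSTERING THEOREM FOR A CLASS OF PRECONDITIONED SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the block triangular preconditioner of Benzi, Haber, and Taralli for nonsingular symmetric saddle point matrices whose leading block is the direct sum of a zero matrix and a positive definite one. The preconditioner replaces this zero matrix by $\gamma I$. Those authors showed that, when the Schur complement is applied exactly, the eigenvalues of the preconditioned matrix approach $1$ and $\frac12(1\pm\sqrt3\,i)$ as $\gamma\to0^+$. We prove their theorem by a single block elimination in a determinant, after which one may set $\gamma=0$. The argument also gives the exact multiplicity of the eigenvalue $1$ and the size of each cluster.

**Key words.** saddle point problems, block triangular preconditioning, singular leading block, Schur complement, characteristic polynomial, PDE-constrained optimization

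**AMS subject classifications.** Primary 65F08, 15A18. Secondary 15A15, 49M15.

## 1. Introduction.

This paper concerns the spectrum of preconditioned saddle point matrices with a singular leading block. Such matrices occur in PDE-constrained optimization when only part of the state is observed; see [3] for background on saddle point problems. For an invertible leading block, block elimination yields ideal triangular preconditioners [9, 10]. In the singular case the leading block is usually modified first, for example by augmentation [5, 6, 7]. For an optimal transport problem, Benzi, Haber, and Taralli [4] instead replace its zero diagonal entries by a number $\gamma>0$. Their main result [4, Theorem 5.2] assumes exact Schur complement solves. It bounds from below the multiplicity of $1$ as an eigenvalue of the preconditioned matrix, and shows that the eigenvalues tend to $1$ and $\frac12(1\pm\sqrt3\,i)$ as $\gamma\to0^+$.

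The difficulty is that the Schur complement is unbounded in this limit. The proof in [4], which is the only one known to us, inverts the preconditioner and reduces the eigenvector equations to a scalar quadratic. One coefficient of that quadratic depends on both $\gamma$ and the eigenvector. Its limit is found from a lemma on limiting projectors, which in turn rests on the simultaneous diagonalization of two semidefinite matrices. The closest later result we know is [1, Theorem 1], where a similar eigenvector calculation gives the same three values for a different, parameter-free preconditioner. That result requires the block $B_2$ below to have full row rank, which is not the case in [4].

Our proof removes the Schur complement before any limit is taken. The multiplier that does this is the usual one from the block LU factorization underlying [9, 10], scaled by $\lambda/(1-\lambda)$. We need neither the inverse of the preconditioner nor any eigenvectors, projectors, or diagonalization. Beyond elementary properties of determinants, we use only the continuity of the zeros of a polynomial.

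Section 2 introduces the matrices and the assumptions. Section 3 contains the proof, followed by two by-products: a formula for the eigenvalues at fixed $\gamma$, and a correction to a remark in [4] about a variant of the preconditioner. Section 4 gives brief conclusions.

## 2. The saddle point matrix and the preconditioner.

We keep the notation of [4]. Let $1\le n_z<n$, let $B_1\in\mathbb R^{m\times n_z}$ and $B_2\in\mathbb R^{m\times(n-n_z)}$, and let $A_{22}$ be a real matrix of order $n-n_z$. For $\gamma>0$, the saddle point matrix and its preconditioner are

$$
\mathcal H=\begin{pmatrix}0&0&B_1^\top\\0&A_{22}&B_2^\top\\B_1&B_2&0\end{pmatrix},
\qquad
\mathcal P=\begin{pmatrix}\gamma I&0&B_1^\top\\0&A_{22}&B_2^\top\\0&0&-S\end{pmatrix},
\tag{2.1}
$$

where

$$
S=\frac1\gamma B_1B_1^\top+B_2A_{22}^{-1}B_2^\top. \tag{2.2}
$$

The following assumptions are in force throughout:

1. $A_{22}$ is symmetric positive definite.
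2. $\tilde B=\begin{pmatrix}B_1&B_2\end{pmatrix}$ has full row rank.
3. $B_1$ has full column rank; in particular, $n_z\le m$.

All three hold in [4, section 5], where the third is written as $\operatorname{Ker}(\tilde A)\cap\operatorname{Ker}(\tilde B)=\{0\}$ with $\tilde A=\operatorname{diag}(0,A_{22})$.

These assumptions make both matrices in (2.1) nonsingular. For $\mathcal P$, note that $S$ is positive definite. For $\mathcal H$ we recall the standard argument (cf. [3, Theorem 3.2]). If $\mathcal H\,[x;y;z]=0$, then $y^\top A_{22}y=-z^\top B_2y=z^\top B_1x=0$, so $y=0$. This leaves $B_1x=0$ and $\tilde B^\top z=0$, whence $x=0$ and $z=0$.

## 3. Spectral analysis of the preconditioned matrix.

Since $\mathcal P$ is nonsingular, $\det(\mathcal H-\lambda\mathcal P)$ is a polynomial in $\lambda$ of degree $n+m$. Its zeros are the eigenvalues of $\mathcal H\mathcal P^{-1}$, with their algebraic multiplicities.

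We use the continuity of zeros in the following form [8, Appendix D]. If polynomials of degree exactly $d$ converge coefficientwise to a polynomial of degree exactly $d$, then their zeros, listed with multiplicity and suitably numbered, converge to the zeros of the limit.

### 3.1. The limiting spectrum.

The only computation is the following one.

**LEMMA 3.1.** *For all $\gamma>0$ and $\lambda\in\mathbb C$,*

$$
\det(\mathcal H-\lambda\mathcal P)=(1-\lambda)^{n+m-2n_z}f_\gamma(\lambda), \tag{3.1}
$$

*where*

$$
f_\gamma(\lambda)=\det\begin{pmatrix}-\gamma\lambda(1-\lambda)I&0&B_1^\top\\0&A_{22}&B_2^\top\\(1-\lambda+\lambda^2)B_1&B_2&0\end{pmatrix}. \tag{3.2}
$$

*Proof.* Both sides of (3.1) are polynomials in $\lambda$, so we may assume that $\mu=1-\lambda\neq0$. From the third block row of $\mathcal H-\lambda\mathcal P$, subtract $\frac{\lambda}{\mu\gamma}B_1$ times the first and $\frac\lambda\mu B_2A_{22}^{-1}$ times the second. By (2.2), this cancels the block $\lambda S$:

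$$
\det\begin{pmatrix}-\gamma\lambda I&0&\mu B_1^\top\\0&\mu A_{22}&\mu B_2^\top\\B_1&B_2&\lambda S\end{pmatrix}
=\det\begin{pmatrix}-\gamma\lambda I&0&\mu B_1^\top\\0&\mu A_{22}&\mu B_2^\top\\(1+\lambda^2/\mu)B_1&\mu B_2&0\end{pmatrix}.
$$

Multiplying the first block column of the last matrix by $\mu^2$ gives $\mu$ times the matrix in (3.2). Hence $\mu^{2n_z}\det(\mathcal H-\lambda\mathcal P)=\mu^{n+m}f_\gamma(\lambda)$. □

We can now prove [4, Theorem 5.2], with exact counts added.

**THEOREM 3.2.** *Let $\mathcal H$ and $\mathcal P$ be given by* (2.1)–(2.2), *under assumptions 1–3. For every $\gamma>0$, the matrix $\mathcal H\mathcal P^{-1}$ has the eigenvalue $1$ with algebraic multiplicity exactly $n+m-2n_z$, which is at least $n-n_z$. Of the other $2n_z$ eigenvalues, $n_z$ tend to $\frac12(1+\sqrt3\,i)$ and $n_z$ tend to $\frac12(1-\sqrt3\,i)$ as $\gamma\to0^+$.*

*Proof.* By (3.2), $f_\gamma(1)=\det\mathcal H\ne0$. The first assertion therefore follows from (3.1) and $m\ge n_z$. The other eigenvalues are the zeros of $f_\gamma$, which has degree $2n_z$ by (3.1). The coefficients of $f_\gamma$ are polynomials in $\gamma$, and setting $\gamma=0$ in (3.2) gives

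$$
f_0(\lambda)=(1-\lambda+\lambda^2)^{n_z}\det\mathcal H .
$$

This also has degree $2n_z$. So the zeros of $f_\gamma$ tend to those of $f_0$, namely $\frac12(1\pm\sqrt3\,i)$, each repeated $n_z$ times. □

The proof of the theorem is complete at this point. The next two subsections draw further consequences from the same elimination.

### 3.2. The eigenvalues for a fixed perturbation.

Formula (3.2) also shows how small $\gamma$ must be for the clusters to form.

**COROLLARY 3.3.** *Under assumptions 1–3, the leading $n_z\times n_z$ block $W$ of $\mathcal H^{-1}$ is symmetric positive semidefinite. If $w_1,\dots,w_{n_z}$ are its eigenvalues, then for every $\gamma>0$ the eigenvalues of $\mathcal H\mathcal P^{-1}$ other than $1$ are*

$$
\frac12\left(1\pm\sqrt{\frac{\gamma w_j-3}{\gamma w_j+1}}\,\right),\qquad j=1,\dots,n_z. \tag{3.3}
$$

*Proof.* The matrix $W$ is symmetric because $\mathcal H$ is. Given $r\in\mathbb R^{n_z}$, solve $\mathcal H\,[x;y;z]=[r;0;0]$. Then

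$$
r^\top Wr=r^\top x=z^\top B_1x=-z^\top B_2y=y^\top A_{22}y\ge0 .
$$

Now put $t=\lambda^2-\lambda$. The matrix in (3.2) equals

$$
\mathcal H\operatorname{diag}\bigl((1+t)I,I,I\bigr)+\operatorname{diag}(\gamma tI,0,0).
$$

Multiplied on the left by $\mathcal H^{-1}$, it becomes block lower triangular with diagonal blocks $(1+t)I+\gamma tW$, $I$, and $I$. Thus

$$
f_\gamma(\lambda)=\det\mathcal H\,\prod_{j=1}^{n_z}\bigl(1+(1+\gamma w_j)(\lambda^2-\lambda)\bigr),
$$

and the zeros of the $j$th factor are the two numbers (3.3). □

### 3.3. A variant of the preconditioner.

Let $\mathcal P_+$ be obtained from $\mathcal P$ by replacing $-S$ with $S$, as in [4, (5.15)]. For $\lambda\neq\pm1$, repeat the elimination of Lemma 3.1 on $\mathcal H-\lambda\mathcal P_+$, adding instead of subtracting. The third block row becomes

$$
\begin{pmatrix}(1-\lambda^2/\mu)B_1&(1+\lambda)B_2&0\end{pmatrix}.
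$$

Multiply the first block column by $\mu(1+\lambda)$. Then extract $\mu$ from each of the first $n$ rows and $1+\lambda$ from each of the last $m$. This gives the polynomial identity

$$
\det(\mathcal H-\lambda\mathcal P_+)=(1-\lambda)^{n-n_z}(1+\lambda)^{m-n_z}
\det\begin{pmatrix}-\gamma\lambda(1+\lambda)I&0&B_1^\top\\0&A_{22}&B_2^\top\\(1-\lambda-\lambda^2)B_1&B_2&0\end{pmatrix}.
$$

The last determinant has degree $2n_z$ and tends coefficientwise to $(1-\lambda-\lambda^2)^{n_z}\det\mathcal H$. As $\gamma\to0^+$, the eigenvalues of $\mathcal H\mathcal P_+^{-1}$ therefore tend to

$$
1,\qquad -1,\qquad \tfrac12(-1+\sqrt5),\qquad \tfrac12(-1-\sqrt5),
$$

with multiplicities $n-n_z$, $m-n_z$, $n_z$, and $n_z$, respectively. The value $-1$ is absent if $m=n_z$.

The technical report [4] lists these limits as $1$ and $\frac12(1\pm\sqrt5)$. The discrepancy comes from a sign in [4, (5.16)], where the $(3,3)$ block of $\mathcal H\mathcal P_+^{-1}$ should be $-I$. This affects neither the main theorem of [4] nor the observation made there that the limits for $\mathcal P_+$ are real and nonzero. We have not checked whether the journal version [2] has the same sign.

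## 4. Conclusions.

We have derived the clustering theorem of Benzi, Haber, and Taralli, under its original assumptions, from one determinant identity. Eliminating the Schur complement from $\mathcal H-\lambda\mathcal P$ leaves a determinant that is polynomial in $\gamma$. Evaluating it at $\lambda=1$ gives the multiplicity of the unit eigenvalue, and evaluating it at $\gamma=0$ gives the other two clusters. As in [4], the analysis is for a fixed matrix $\mathcal H$ and exact solves with $S$. It does not cover the inexact inner iterations used in practice.
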